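# Containing a malicious agent without following it: tight bounds on the disturbed part of a flock

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how much of a swarm must leave its course to contain a malicious agent that falsifies its flocking gains. The swarm starts in a regular $D$-dimensional formation, such as a lattice patch. The normal agents share a mission velocity, the malicious agent deviates from it by a speed $w$, and no link, old or new, may be lost. For alignment gain $k_v$ and total potential gain $\kappa$, the answer is $\min\{w/|k_v|,(w^2/\kappa)^{D/(D+1)}\}$ agents, whenever this number lies between a large constant and a small fraction of the swarm. The lower bound holds for every controller. It is attained by a controller that knows only a bound on the constant gains, uses exact measurements, and is centralized within one ball. In locally symmetric formations, gains that change within a known compact convex set disturb no more agents, in order, than the worst constant gains in that set. The reciprocal of the same number is the order of the critical fraction of evenly spread malicious agents.

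## I. Introduction

Flocking laws combine velocity alignment with attraction and repulsion between nearby agents [1], [2]. An agent that departs from the agreed law can break the swarm, and resilient designs usually respond by discarding its information [3]. Zhang, Yang, Jiang and Cao [4] study an agent that falsifies its three control gains and has to stay in the swarm. They place its neighbors so that the forces on it cancel whatever the gains are, and they propose a three-layer controller to reach such a configuration.

In that hierarchy the neighbors follow the malicious agent, and all other agents follow the neighbors. Nothing returns the swarm to its original velocity, so one agent can take all the others off course. It is natural to ask how far this can be improved: *how small can the disturbed part of the swarm be, if the mission velocity is to be kept?*

Several lines of work are related. Herding methods steer non-cooperative agents through their known reactions [5], and repulsive cages have recently been used to contain a compromised agent [6]. The number of agents needed to herd or redirect another group is estimated numerically and by approximate models in [7], [8]. Simulations in [9] show that a small fraction of non-aligning agents can disorder a flock. For linear networks, system level synthesis confines a disturbance to a bounded region [10]. To our knowledge, none of these works bounds the disturbed part of a link-preserving swarm, and no such bound is known for the model of [4].

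Our contributions concern regular formations whose normal agents initially share the mission velocity. They are expressed through a *stopping radius* $\rho$, which depends on the speed and gains of the malicious agent but not on the swarm size. Suppose that $\rho$ is large but is a small fraction of the diameter of the swarm.

1. Every link-preserving controller displaces $\Omega(\rho^D)$ agents by $\Omega(\rho)$ and spends total fuel $\Omega(w\rho^D)$ (Theorem 1).
2. One controller attains all three orders without knowing the constant gains. It returns the whole swarm to the mission velocity in finite time (Theorem 2).
3. The bounds on the number of agents and their displacement extend to gains that change within a known compact convex set, if the formation is locally symmetric (Theorem 3).
4. Malicious agents spaced $C\rho$ apart can all be contained. If they are spread with spacing $c\rho$, loss of a link can be unavoidable (Theorem 4).

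Changeable gains and multiple malicious agents are both left for future work in [4]. The potentials and the idea of gain-independent balance come from that paper. We also use the small-strain logarithmic twist of John [11], finite-time identification in the manner of [12], and sliding-mode tracking [13].

Section II describes the model. Section III contains the bounds and the controllers, Section IV works out an example, and Section V concludes.

## II. Preliminaries

*Notations:* $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $m$, $E$ and the constants $\varepsilon,\Lambda,D$ below. We write $a\asymp b$ if $cb\le a\le Cb$. We fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

### A. Flocking of a swarm

Consider $N$ agents in $\mathbb R^m$, $m\ge2$, with absolutely continuous velocities and dynamics
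$$\dot x_j=v_j,\qquad \dot v_j=u_j,\qquad j=0,\dots,N-1. \tag{1}$$
The sensing radius is the unit of length. Agents $i$ and $j$ are *linked*, or *neighbors*, when $|x_i-x_j|<1$. Agent $0$ is malicious.

We work in the frame that moves with the mission velocity. Thus $v_j(0)=0$ for $j\ge1$, and a normal agent is on course as long as it stays at $p_j=x_j(0)$. Let $p_0=0$ and $|v_0(0)|\le w$, where $w>0$. Let $H$ be the diameter of $\{p_j\}$. The *fuel* of agent $j$ is $\int_0^\infty|u_j|\,dt$.

**Assumption 1 (regular formation):** There are $\varepsilon\in(0,\frac12)$, $\Lambda\ge1$ and $D\in[1,m]$ such that:

- (a) $|p_i-p_j|\in[\varepsilon,1-\varepsilon]\cup[1+\varepsilon,\infty)$ for $i\ne j$.
- (b) A closed ball of radius $r\ge1$ contains at most $\Lambda r^D$ of the $p_j$. It contains at least $r^D/\Lambda$ of them if it is centered at one of them and $r\le H$.
- (c) Agents $i$ and $j$ are joined by a path of at most $\Lambda|p_i-p_j|$ initial links. □

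For example, all cubic patches of $0.8\,\mathbb Z^m$ satisfy this with $D=m$ and the same constants. The malicious agent may be on the boundary.

### B. Malicious agent

Put $y_j=x_j-x_0$, and let $\mathcal N(t)$ be the set of neighbors of agent $0$. As in [4],
$$u_0=\sum_{j\in\mathcal N(t)}\big(k_v\dot y_j+k_a\nabla V_a(y_j)+k_r\nabla V_r(y_j)\big), \tag{2}$$
$$V_a(y)=\frac{|y|^2}{1-|y|^2+1/E},\qquad V_r(y)=\frac{1-|y|^2}{|y|^2+1/E},$$
with $E>0$ fixed. Write $\nabla V_a=\phi_a(|y|^2)y$ and $\nabla V_r=-\phi_r(|y|^2)y$. On $[0,1]$ we have $\phi_a,\phi_r>0$ and $\phi_a'>0>\phi_r'$. Let $G$ bound $|\nabla V_a|$ and $|\nabla V_r|$ on the unit ball.

The gains $k=(k_v,k_a,k_r)$ may have any signs. They are constant except in Section III-C. Put $\kappa=|k_a|+|k_r|$.

**Assumption 2:** The normal agents know which agent is malicious, and they know a bound $\bar k$ on $|k_v|,|k_a|,|k_r|$. □

We allow a budget $S\in[1,\infty]$ for the number of neighbors of agent $0$. The main case is $S=\infty$.

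**Definition 1:** Let
$$\nu(r)=\min\{r^D,S\},\qquad \Sigma(r)=|k_v|\,\nu(r)+\sqrt{\kappa\, r\,\nu(r)}.$$
The *stopping radius* is $\rho=\inf\{r\ge1:\Sigma(r)\ge w\}\in[1,\infty]$. □

For $S=\infty$ and $\rho>1$,
$$\rho^D\asymp\min\Big\{\frac{w}{|k_v|},\Big(\frac{w^2}{\kappa}\Big)^{D/(D+1)}\Big\}. \tag{3}$$
Put $W=w+|k_v|+\sqrt\kappa$ and $\bar W=w+\bar k+\sqrt{\bar k}$, so that $W\le2\bar W$. If $\rho<\infty$, then $\Sigma(\rho)=\max\{w,\Sigma(1)\}\in[W/2,W]$. If $\rho>1$, then $W\le2w$ and $\Sigma(r)\le w$ for $1\le r\le\rho$.

### C. Problem formulation

**Problem $\mathcal P$:** Design $u_j$, $j\ge1$, such that:

① no collision occurs, and no link is lost, including links formed after $t=0$;

② all velocities tend to $0$, and the positions converge to distinct points;

③ the limit satisfies $\sum_{j\in\mathcal N}\nabla V_a(y_j)=\sum_{j\in\mathcal N}\nabla V_r(y_j)=0$, so agent $0$ is balanced for all gains. □

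This is the goal of [4] with the final velocity prescribed and with the final distances left to the controller.

## III. Main result

### A. Limits of containment

We first bound the impulse that the swarm can give to the malicious agent.

**Lemma 1:** Suppose that on $[0,t]$ agent $0$ loses no neighbor and has at most $n$ neighbors. Let $t_j=\inf\{s:j\in\mathcal N(s)\}$. Then
$$v_0(t)-v_0(0)=k_v\sum_{j\in\mathcal N(t)}\big(y_j(t)-y_j(t_j)\big)+\int_0^t\sum_{j\in\mathcal N(s)}(k_a\nabla V_a+k_r\nabla V_r)(y_j)\,ds, \tag{4}$$
and consequently
$$|v_0(t)-v_0(0)|\le n\,(2|k_v|+G\kappa t). \tag{5}$$

**Proof:** Integrate (2). Agent $j\in\mathcal N(t)$ is a neighbor throughout $(t_j,t]$ and not before $t_j$, which gives (4). Since $|y_j|\le1$ on $[t_j,t]$, (5) follows. □

Stopping agent $0$ therefore takes many neighbors or a long distance. Both are costly, because neighbors must be fetched and a long excursion drags linked agents along.

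**Theorem 1:** There are $c,C$ with the following property. Let Assumption 1 hold, $|v_0(0)|=w$, and $r=\min\{\rho,H\}\ge C$. Consider any motion of the normal agents in which no initial link is lost, and in which agent $0$ loses no neighbor and has at most $cS$ neighbors. Then, at some time $t\le Cr/w$, at least $cr^D$ normal agents are at distance at least $cr$ from their initial positions. The total fuel of the normal agents is at least $cwr^D$. □

**Proof:** Let $\ell=c_0r$ with $c_0\le1$ small, and take $C$ so large that $\ell^D\ge2\Lambda$. Put $B=2\Lambda+4$, $T=B\ell/w$ and $n_1=2\Lambda(2\ell)^D$.

Suppose first that agent $0$ has more than $n_1$ neighbors at some time $t\le T$. By Assumption 1(b), at most $n_1/2$ of them started within $\ell+1$ of $x_0(t)$. Each of the others has moved at least $\ell$.

Otherwise, on $[0,T]$ it has at most $\min\{n_1,cS\}\le c_2\nu(r)$ neighbors, where $c_2=\max\{c,2^{D+1}\Lambda c_0^D\}$. From $\Sigma(r)\le w$ we get $|k_v|\nu(r)\le w$ and $\kappa r\nu(r)\le w^2$. For $t\le T$, (5) then gives
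$$|v_0(t)-v_0(0)|\le c_2(2+GB)\,w\le w/2,$$
provided $c$ and $c_0$ are small. Hence $|x_0(T)|\ge(\Lambda+2)\ell$. By Assumption 1(c), each agent with $|p_j|\le\ell$ is within $\Lambda\ell$ of $x_0(T)$, so it has moved at least $\ell$. At least $\ell^D/(2\Lambda)$ normal agents are of this kind.

In both cases each displaced agent started at rest and reached speed $\ell/T=w/B$. This gives the fuel bound. □

**Remark 1:** The theorem allows full knowledge of $k$, unbounded thrust and instant communication. The condition that agent $0$ loses no neighbor is used only for the $k_v$ term of (5), so it can be dropped when $k_v=0$. □

**Remark 2:** Recruiting new neighbors may be unavoidable even for the goal of [4]. Let the normal agents $1,2,3$ be mutually linked, and let agent $0$ be linked only to $1$ and $2$. The geometric condition of [4] requires $x_0=(x_1+x_2)/2$. If the links of agent $3$ are kept, then $|x_3-x_0|<1$ by convexity, and agent $3$ has become a neighbor. □

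### B. Localized flocking control

The controller gathers a ball of agents around the malicious one and uses them as a brake. The surrounding formation deforms slightly and keeps its links. Fix $\gamma=\varepsilon/40$ and $\beta=\varepsilon/100$, and let
$$g(y)=\big(y,\nabla V_a(y),\nabla V_r(y)\big)\in\mathbb R^{3m}.$$
The next lemma shows that the three sums entering (2) can be set independently.

**Lemma 2:** There are constants $0<r_1<r_2<r_3<\gamma/2$ and $\zeta,\eta,a_0>0$, with $4\zeta\le\min\{r_1,r_2-r_1,r_3-r_2\}$ and $\eta\le\zeta/2$, such that the following holds.

Let $e$ be a unit vector. Take six groups $\mathcal G_{\pm1},\mathcal G_{\pm2},\mathcal G_{\pm3}$ of $n$ points each, with $\mathcal G_{\pm i}$ within distance $\eta$ of $\pm r_ie$. Take at most $\eta n$ further points in the unit ball. For $\xi=(\xi_1,\xi_2,\xi_3)$, translate $\mathcal G_i$ by $\xi_i$, $i=1,2,3$, and let $F(\xi)=\frac1n\sum g(y)$, summed over all the points.

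Then there is a smooth map $\Xi:\{|a|\le a_0\}\to\{|\xi|\le\zeta\}$ with $F(\Xi(a))=a$, whose first two derivatives are bounded by $C$. If $F(0)=0$, then $\Xi(0)=0$.

**Proof:** Let $F_0(\xi)=\sum_{i=1}^3\big(g(r_ie+\xi_i)+g(-r_ie)\big)$. Since $g$ is odd, $F_0(0)=0$.

Regard $V_a,V_r$ as functions of $r=|y|$. Along $e$, the Jacobian $J=F_0'(0)$ acts by the $3\times3$ matrix with columns $(1,V_a''(r_i),V_r''(r_i))$. Along each direction orthogonal to $e$, the columns are $(1,V_a'(r_i)/r_i,V_r'(r_i)/r_i)$. Each triple of rational functions is linearly independent, because the poles of $V_a$ lie at $r^2=1+1/E$ and those of $V_r$ at $r^2=-1/E$. Thus both determinants are nonzero rational functions of $(r_1,r_2,r_3)$, and we can choose the $r_i$ so that $J$ is invertible.

Choose $\zeta$ so that $\|J^{-1}F_0'-I\|\le\frac14$ on $|\xi|\le\zeta$. On this ball $\|F-F_0\|_{C^1}\le C\eta$ and $\|F\|_{C^2}\le C$. For small $\eta$ we therefore have $\|J^{-1}F'-I\|\le\frac12$ and $|J^{-1}F(0)|\le\zeta/8$.

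Put $a_0=\zeta/(8\|J^{-1}\|)$. For $|a|\le a_0$, the map $\xi\mapsto\xi-J^{-1}(F(\xi)-a)$ is a contraction of the ball into its interior. Its fixed point is $\Xi(a)$, and the inverse function theorem gives the derivative bounds. By rotation invariance, no constant depends on $e$. □

The controller has four stages. It uses a small constant $c_1$ and large constants $M$ and $C_1$, which are fixed in the proof. Until $M$ is fixed, $c$ and $C$ do not depend on it.

**Stage 1 (identification).** Put $\tau=c_1/\bar W$. Choose a neighbor of agent $0$, say agent $1$, and a unit vector $e_*$ at $45^\circ$ to $p_1$. On the four quarters of $[0,\tau]$, apply $u_1=\pm(w/\tau)e_*$ with signs $+,-,-,+$. Agent $1$ returns to rest at $p_1$, and the other normal agents do not move. The observed motion determines $k$, as shown in Part A below.

The controller now computes $\rho$ and $\ell_0=M\nu(\rho)^{1/D}$. By Assumption 1(b) and the pigeonhole principle, there is $\ell\in[\ell_0,2\ell_0]$ for which at most $C\ell_0^{D-1}$ agents satisfy $\ell<|p_j|\le\ell+2$. These agents form the *rim*. The normal agents with $|p_j|\le\ell$ form the *core*. Let $n$ be the integer part of one sixth of the size of the core. If $M$ is large and $\ell_0\le H$, then
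$$n\asymp M^D\nu(\rho),\qquad \#\text{rim}+5\le\eta n. \tag{6}$$
Set $L=2M\rho\ge\ell$, $W'=n|k_v|+\sqrt{\kappa nL}$ and $T=L/W'$. Since $\Sigma(\rho)\asymp W$,
$$cMW\le W'\le CM^DW. \tag{7}$$

Let $\Pi$ be the nearest-point projection onto the ball $|x|\le\ell$. Put $\ell_1=4\ell/\beta$ and $L_1=C_1\rho\ge\ell_1$, and define
$$\psi(x)=\max\{0,\,1-\beta\ln^+(|x|/\ell_1)\},\qquad \chi(x)=\min\{1,\,(2-|x|/L_1)^+\}.$$
From time $\tau$ on, normal agent $j$ follows
$$x_j=\chi(p_j)\,z+\Psi(q_j)+o_j,\qquad z(t)=\sigma(t/\tau-1)\,x_0(t), \tag{8}$$
$$\Psi(x)=e^{\psi(x)A}\Phi(x),\qquad \Phi(x)=x-\theta\,\psi(x)\,\Pi x.$$
Here $\theta\in[0,1)$, and $A$ is skew-symmetric with $\|A\|\le\pi$. Initially $q_j=p_j$, $o_j=0$, $\theta=0$ and $A=0$. The input $u_j$ is the second derivative of (8). It involves $u_0$, which can now be computed from (2).

Call agent $j$ *inner* if $|p_j|\le\ell_1$, and *outer* otherwise.

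**Stage 2 (locking on).** On $[\tau,2\tau]$ only $z$ changes. Afterwards $z=x_0$, so each inner agent has the prescribed relative position $y_j=e^A(q_j-\theta\Pi q_j)+o_j$.

**Stage 3 (gathering).** There are six moves. Each lasts time $T$ and changes its parameters along a line segment, with time profile $\sigma$.

1. Move the points $q_j$ of the core and rim radially by at most $3\gamma$, so that their norms become distinct. Core norms stay at most $\ell$. Rim norms end in $(\ell+2\gamma,\ell+2]$ and outside $[\ell+1-\eta-\gamma,\ell+1-\eta+\gamma]$.
2. Increase $\theta$ from $0$ to $\theta_*$.
3. Change $A$ from $0$ to $A_*$. The values $\theta_*$ and $A_*$ are chosen in Part B.
4. Increase $\theta$ to $1-\eta/\ell$. The core now satisfies $|y_j|\le\eta$.
5. Choose a unit vector $e$ for which the median of $e^Ty_j$ over the core is $0$. It exists because the median is continuous and odd in $e$, and $m\ge2$. Sort the core by $e^Ty_j$. The lowest $3n$ agents form $\mathcal G_{-3},\mathcal G_{-2},\mathcal G_{-1}$, and the highest $3n$ form $\mathcal G_1,\mathcal G_2,\mathcal G_3$, in this order. Using the offsets $o_j$, translate $\mathcal G_{\pm i}$ by $\pm r_ie$.
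6. Apply Lemma 2 to the neighbors of agent $0$. Using the offsets again, move $\xi$ from $0$ to $\Xi(0)$.

**Stage 4 (braking).** Let $v_*$ be the velocity of agent $0$ at the start of this stage, and let $s$ be the elapsed time divided by $MT$. Set $\xi=\Xi(a)$, where
$$a=-\big(\operatorname{sgn}(k_v)\sigma(s)\,b,\ \operatorname{sgn}(k_a)\sigma'(s)\,b,\ \operatorname{sgn}(k_r)\sigma'(s)\,b\big),\qquad b=\frac{v_*}{n(|k_v|+\kappa MT)}. \tag{9}$$

**Theorem 2:** There is $C$ such that, under Assumptions 1–2 and $C\rho\le H$, this controller solves Problem $\mathcal P$. Moreover:

1. Agents with $|p_j|>C\rho$ never accelerate, and every agent stays within $C\rho$ of its initial position.
2. All agents are at rest from time $C\rho/W$ on.
3. Each agent uses fuel at most $CW$, and $|u_j|\le C\bar W^2$.
4. Agent $0$ has at most $C\nu(\rho)$ neighbors, and all distances stay above $\nu(\rho)^{-1/D}/C$. □

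**Proof:** Part A treats Stages 1–2. Parts B and C treat the inner agents, assuming that no outer agent becomes a neighbor of agent $0$. Part D justifies this assumption and bounds the costs.

*Part A.* While all agents are within $\gamma$ of their initial positions, the graph is unchanged and agent $0$ has at most $\Lambda$ neighbors. Since $\kappa\tau\le2\sqrt\kappa$, (5) then gives $|v_0|\le CW$ for $t\le2\tau$. For small $c_1$, every displacement on $[0,2\tau]$ is thus at most $\gamma/2$. By continuity, these bounds hold on the whole interval.

Write (2) as $u_0=Y(t)k$, where the $m\times3$ matrix $Y$ is measured. Then $k$ solves
$$v_0(t)-v_0(0)=\Big(\int_0^tY\Big)k,\qquad 0\le t\le\tau.$$
To see that the solution is unique, let $Y\tilde k\equiv0$ and $\tilde V=\tilde k_aV_a+\tilde k_rV_r$.

At $t=\tau/4$ the input $u_0$ is continuous. So $\ddot y_1$ jumps by a nonzero multiple of $e_*$, and no other $\ddot y_j$ jumps. The jump in the first derivative of $Y\tilde k$ gives $\tilde k_v=0$. The jump in its second derivative then gives
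$$0=\nabla^2\tilde V(y_1)\,e_*=\phi\,e_*+2\phi'\,(y_1^Te_*)\,y_1,\qquad \phi=\tilde k_a\phi_a-\tilde k_r\phi_r.$$
Since $|y_1-p_1|\le|p_1|/20$, the vector $e_*$ is neither parallel nor orthogonal to $y_1$. Hence $\phi=\phi'=0$ at $|y_1|^2$. The signs of $\phi_a,\phi_r,\phi_a',\phi_r'$ force $\tilde k_a=\tilde k_r=0$.

*Part B.* We check pairs of inner agents, including agent $0$. Move 1 changes distances by at most $6\gamma$, so it changes no link. Move 3 is a rigid rotation.

For moves 2 and 4, put $d=q_i-q_j$ and $d'=\Pi q_i-\Pi q_j$. A projection onto a convex set satisfies $d^Td'\ge|d'|^2$. Therefore
$$\frac{\partial}{\partial\theta}|d-\theta d'|^2\le0,\qquad |d-\theta d'|\ge(1-\theta)|d|\ge\frac{\eta\varepsilon}{2\ell}.$$
No link is lost and no collision occurs.

After move 4, every inner normal agent outside the core has $|y_j|>2\gamma$ and $|y_j|\notin[1-\gamma,1+\gamma]$. From then on the core stays in $|y|<\gamma$, because $r_3+\zeta+\eta<\gamma$. Thus no further link changes, and the core stays at distance more than $\gamma$ from these agents.

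Move 5 decreases no distance among the core and agent $0$, since the translations are ordered like the coordinates $e^Ty_j$. Afterwards each group moves rigidly. It stays at distance at least $\zeta$ from the other groups, from the at most five remaining core agents, and from agent $0$.

All neighbors of agent $0$ belong to the core or rim. By (6), there are at most $7n$ of them, and Lemma 2 applies.

It remains to choose $\theta_*$ and $A_*$. New neighbors enter during moves 2 and 4, one at a time, in increasing order of $|q_j|$. List their directions $q_j/|q_j|$ in this order. Let $P_i$ be the sum of the first $i$ directions and $Q_i$ the sum of the rest. As $i$ increases from $0$, the quantity $|P_i|-|Q_i|$ passes from a nonpositive to a nonnegative value in steps of size at most $2$. So $\big||P_i|-|Q_i|\big|\le1$ for some $i$.

Choose $\theta_*$ so that exactly these $i$ agents have entered and no agent has $|y_j|=1$. Choose a planar rotation $e^{A_*}$ that makes $Q_i$ antiparallel to $P_i$, or the identity if either vector is zero. The entry positions of the new neighbors sum to $P_i+e^{A_*}Q_i$. Including the initial neighbors, we obtain
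$$\Big|\sum_{j\in\mathcal N}y_j(t_j)\Big|\le\Lambda+1. \tag{10}$$

*Part C.* At the end of Stage 3 we have $F=0$, and in particular $\sum_{j\in\mathcal N}y_j=0$. Equations (4) and (10) give
$$|v_*|\le w+(\Lambda+1)|k_v|+2\Lambda G\kappa\tau+42\,G\kappa nT\le C(W+\kappa nT).$$
With $\alpha_1=n|k_v|$ and $\alpha_2=\sqrt{\kappa nL}$,
$$n(|k_v|+\kappa T)=\alpha_1+\frac{\alpha_2^2}{\alpha_1+\alpha_2}\ge\frac34W'.$$
By (7), it follows that $|b|\le C(W/W'+1/M)\le C/M$. We now fix $M$ so large that (6) holds and $|a|\le a_0$ in (9). From here on, constants may depend on $M$.

During Stage 4, writing $a=(a_1,a_2,a_3)$, equation (2) becomes
$$\dot v_0=n\,(k_v\dot a_1+k_aa_2+k_ra_3). \tag{11}$$
Substituting (9) gives $v_0=(1-\sigma(s))v_*$. For $s\ge1$ we have $v_0=0$, $a_2=a_3=0$, and $a_1$ is constant. The swarm is then at rest and satisfies ③.

Now $W'\asymp W$, $T\asymp\rho/W$ and $\tau\le CT$, so the total duration is at most $C\rho/W$. Since $n|k_v|\le W'$ and $\kappa nT\le W'$, (5) gives
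$$|v_0|\le CW,\qquad |x_0|\le C\rho. \tag{12}$$
These constants do not depend on $C_1$. We fix $C_1$ so that $L_1\ge\ell_1$ and $|x_0|\le\beta L_1$.

*Part D.* Let $|x|\ge\max\{|x'|,\ell_1\}$. Then
$$|\psi(x)-\psi(x')|\,|x'|\le\beta|x-x'|,\qquad |\Pi x-\Pi x'|\le\frac{4\ell}{|x|}|x-x'|\le\beta|x-x'|.$$
The first inequality follows from $\ln t\le t-1$. For the second, use $|\Pi x-\Pi x'|\le2\ell$ if $|x'|\le|x|/2$, and use $\big|x/|x|-x'/|x'|\big|\le2|x-x'|/|x|$ otherwise.

Hence $\Phi(x)-\Phi(x')$ differs from $x-x'$ by at most $2\beta|x-x'|$. Since $|\Phi(x')|\le|x'|$, the rotations change the distance by at most a further $\pi\beta|x-x'|$. Thus
$$\big||\Psi(x)-\Psi(x')|-|x-x'|\big|\le6\beta|x-x'|.$$

Consider a pair with at least one outer agent and initial distance $d$. The terms $\chi z$ in (8) contribute at most $\beta d$. The change of $q_j$ contributes at most $3\gamma$, and the offset at most $\gamma$. Altogether,
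$$\big||x_i-x_j|-d\big|\le7\beta d+5\gamma\le\frac\varepsilon8(1+d).$$
By Assumption 1(a), the pair keeps its initial link status and stays at distance at least $\varepsilon/2$. This includes pairs containing agent $0$. The trajectory computed in Parts B and C is therefore the true one, and ① and item 4 hold.

The functions $\chi$ and $\psi$ vanish outside a ball of radius $C\rho$. Together with (12) and the duration found in Part C, this proves items 1 and 2.

For item 3, in Stages 3–4 the term $\Psi(q_j)+o_j$ has speed at most $C\ell/T\le CW$ and acceleration at most $C\ell/T^2$. Its acceleration is thus at most $CW^2$, with integral at most $CW$. Also
$$|u_0|\le Cn(|k_v|W+\kappa)\le CW^2.$$
Each $y_j$ travels a path of length at most $C$ while $j$ is a neighbor, so $\int|u_0|\le Cn(|k_v|+\kappa T)\le CW$. In Stages 1–2, all accelerations are at most $C(W/\tau+W^2)\le C\bar W^2$, with integral at most $CW$. This completes the proof. □

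**Remark 3:** For $C\le\rho\le H/C$, Theorems 1 and 2 match in the number of disturbed agents, their displacement and the total fuel. When $S<\infty$, their neighbor budgets differ by a constant factor. For $\rho>H/C$ in a large swarm, Theorem 1 shows that a constant fraction of the agents must move. □

**Remark 4:** The controller needs exact measurements and communication within the ball of radius $C\rho$. It does not need the two mutually linked neighbors assumed in [4]. It does need a regular formation that initially flies at the mission velocity, which [4] does not assume. The constants are large, and we have not optimized them. □

### C. Changeable gains

Now let $k(t)$ be any measurable function with values in a known compact convex set $K\subset\mathbb R^3$. Identification is then of no use. Let $\rho_K=\sup_{k\in K}\rho(k)$.

**Theorem 3:** There is $C$ with the following property. Let Assumptions 1–2 hold and $C\rho_K\le H$. Suppose that the points $p_j$ within distance $C\rho_K$ of $p_0$ form a set symmetric about $p_0$. Then one causal controller, using only positions and velocities, solves Problem $\mathcal P$ for every $k(\cdot)$. Only agents with $|p_j|\le C\rho_K$ move, each by at most $C\rho_K$, and agent $0$ has at most $C\nu(\rho_K)$ neighbors. □

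By Theorem 1, constant gains in $K$ already force this many agents to move this far, up to constants, when $\rho_K$ is large.

**Proof:** Use (8) with $\rho=\rho_K$, $T=L/w$ and $z=\sigma(t/\tau)x_0$, omitting Stage 1. The reference velocities $v_j^{\rm ref}$ below are Lipschitz in time and computable from past measurements. Their derivatives are bounded uniformly in $k(\cdot)$, also near the reference motion, and $v_j^{\rm ref}(0)=0$. For large $U$, the law $u_j=-U\operatorname{sgn}(v_j-v_j^{\rm ref})$, understood in the sense of Filippov, therefore tracks them exactly [13]. Agents with constant reference use $u_j=0$.

While locking on, the neighbors have $y_j=p_j-(1-\sigma)x_0$. For $\tau\le1$, symmetry gives $|u_0(t)|\le C\bar k\sup_{[0,t]}|v_0|$. For small $\tau$ we thus have $|v_0|\le2w$ and $|x_0|\le\gamma$ on $[0,\tau]$.

Perform Stage 3 symmetrically. Treat $p_j$ and $-p_j$ alike in move 1, without requiring distinct norms. Omit the rotation, and choose $e$ so that the core has distinct projections. Then $\mathcal G_{-i}=-\mathcal G_i$ and $F(0)=0$. The neighbor set is symmetric at all times, so $u_0=0$ throughout this stage. Write $v_*=\omega_0f$, with $|f|=1$ and $0\le\omega_0\le2w$.

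Every $k\in K$ has $\Sigma(\rho_K)\ge w$, and hence $n(|k_v|+\kappa T)\ge cMw$. By the minimax theorem on $K\times[-1,1]^3$, there is $\lambda\in[-1,1]^3$ such that
$$\mu(k):=n\,(\lambda_1k_v/T+\lambda_2k_a+\lambda_3k_r)\ge cMw/T\qquad\text{for all }k\in K.$$
Put $h=a_0/(16w)$ and $\vartheta=\min\{T,\,1/(4h\max_K\mu)\}$. Restart the clock, let $\omega=f^Tv_0$, and replace (9) by
$$\vartheta\dot\alpha=-\alpha+h\,\sigma(t/\vartheta)\,\omega,\quad \alpha(0)=0,\qquad a=-\Big(\frac{\lambda_1}{T}\Big(\int_0^t\alpha\Big)f,\ \lambda_2\alpha f,\ \lambda_3\alpha f\Big).$$
Equation (11) gives $v_0=\omega f$ and $\dot\omega=-\mu(k(t))\,\alpha$.

Let $\delta=2h\omega-\alpha$. Then
$$\dot\alpha=-\frac{1-\sigma/2}{\vartheta}\,\alpha+\frac{\sigma}{2\vartheta}\,\delta,\qquad \dot\delta=\Big(\frac{1-\sigma/2}{\vartheta}-2h\mu\Big)\alpha-\frac{\sigma}{2\vartheta}\,\delta.$$
The off-diagonal coefficients are nonnegative, so $\alpha,\delta\ge0$ for all time. Hence $\omega$ is nonnegative and nonincreasing, and $\alpha\le2h\omega\le a_0/4$. For large $M$,
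$$\int_0^t\alpha\le\frac{\omega_0}{\min_K\mu}\le\frac{2T}{cM}\le\frac{a_0T}{4}.$$
Thus $|a|<a_0$ for all time.

Integrating the equation for $\alpha$ gives $h\int_0^t\sigma\omega=\vartheta\alpha+\int_0^t\alpha\le a_0T/2$. Therefore $\int_0^\infty\omega\le10wT$. It follows that $\omega,\alpha,\dot\alpha\to0$, that $x_0$ and $a$ converge, and that $a_2,a_3\to0$. Also $|x_0|\le C\rho_K$, so the link and collision estimates of Parts B and D apply unchanged. □

### D. Multiple malicious agents

Let several agents obey (2), each with its own neighbors and constant gains. The normal agents start at rest. Take $S=\infty$.

**Theorem 4:** Under Assumption 1, there are $c,C$ such that the following hold.

1. Let Assumption 2 hold for each malicious agent. Suppose that all their stopping radii are at most $\rho\le H/C$, and that their initial mutual distances are at least $C\rho$. Then Problem $\mathcal P$ is solvable, with ③ holding for each of them.
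2. Let all malicious agents use the same gains $k$. Let agent $0$ start with speed $w$ and all others at rest, and let $\rho$ be the stopping radius for $k$ and $w$. Suppose that every agent starts within $\Delta$ of a malicious agent, where $1\le\Delta\le c\min\{\rho,H\}$. Then some link is lost, however the normal agents move. □

**Proof:** For item 1, run the controller of Theorem 2 around each malicious agent. For large $C$, the regions visited by the moving agents of different controllers are more than distance $1$ apart. The controllers therefore do not interact.

For item 2, suppose that no link is lost. Put $B=8\Lambda+10$ and $T=B\Delta/w$. Let $t_*\le T$ be maximal such that $|v_i(t)-v_i(0)|\le w/4$ on $[0,t_*]$ for all malicious $i$.

Up to time $t_*$, each malicious agent moves at most $2B\Delta$. By Assumption 1(c), every agent moves at most $(2B+\Lambda+1)\Delta$. So each malicious agent has at most $C\Delta^D$ neighbors. Lemma 1 and $\Sigma(\min\{\rho,H\})\le w$ give
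$$|v_i(t)-v_i(0)|\le C\big(|k_v|\Delta^D+\kappa\Delta^{D+1}/w\big)<w/4$$
if $c$ is small. Hence $t_*=T$.

By connectivity, some agent has $2\Delta\le|p_j|\le2\Delta+1$. So there is a malicious agent $i\ne0$ with $|p_i|\le4\Delta$. It is joined to agent $0$ by at most $4\Lambda\Delta$ links. However,
$$|x_0(T)-x_i(T)|\ge wT/2-4\Delta>4\Lambda\Delta,$$
which is a contradiction. □

**Remark 5:** For $3\le\Delta\le H$, a maximal $\Delta$-separated set of agents has $\asymp N/\Delta^D$ members, and every agent lies within $\Delta$ of it. For malicious agents spread in this way, with $C\le\rho\le H/C$, the critical fraction is therefore of order $\rho^{-D}$. Item 2 does not use the mission velocity as a goal, so it also limits any link-preserving extension of [4] to several malicious agents. □

## IV. Example

This example is analytic, and no experiment is reported. Take a hexagonal patch of the planar triangular lattice with the equilibrium spacing $1/\sqrt2$ of $V_a+V_r$. Assumption 1 holds with $D=2$. For $C\le\rho\le H/C$, Theorems 1 and 2 give the following exact orders.

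| Gains | Neighbors of agent $0$ | Stopping radius | Disturbed agents |
|---|---|---|---|
| $k_v=0$ | unrestricted | $(w^2/\kappa)^{1/3}$ | $(w^2/\kappa)^{2/3}$ |
| $k_v=0$ | at most a large constant | $w^2/\kappa$ | $(w^2/\kappa)^2$ |
| $\kappa=0$ | unrestricted | $(w/\lvert k_v\rvert)^{1/2}$ | $w/\lvert k_v\rvert$ |

The second row applies to a second layer of fixed size. It also applies when a small fixed safety distance is imposed, since that caps the number of neighbors. Comparison with the first row shows that recruiting neighbors reduces the number of disturbed agents to its cube root. In every row, weaker gains force a larger disturbance.

## V. Conclusion

In a regular formation, a gain-falsifying agent need not take the whole swarm off course. When no link may be lost, the part that must move is a ball of radius comparable to the stopping radius, provided this ball fits in the swarm. The same radius governs changeable gains in locally symmetric formations and the tolerable density of evenly spread malicious agents. Open questions include changeable gains without symmetry, measurement noise and communication delay, and the case in which newly formed links may be dropped.
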